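# Learning Ising Models from Data Missing at Random: An Algorithm and a Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising models of any bounded width can be learned in polynomial time from complete samples. We study what happens when entries are missing at random. The missingness mechanism is unknown, may depend arbitrarily on the observed entries, and leaves each record complete with probability at least $\gamma$. We show that the problem has a computational threshold at width one. Below the threshold, an algorithm learns a model on $d$ variables to total variation error $\varepsilon$ from $d^{O(\log(2/\gamma))}+O(d^2/(\gamma\varepsilon)^2)$ records, in time polynomial in the sample size. Above it, assuming injective one-way functions, no polynomial-time algorithm can detect a single edge of constant strength. This holds even if all other parameters are known and 99% of the records are complete. The threshold is purely computational, since $\tilde O(d^2/(\gamma\varepsilon^2))$ records suffice at every bounded width.

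## 1 Introduction

Surveys, clinical studies and other sources of multivariate data rarely deliver complete records. The usual assumption is that the data are *missing at random* (MAR): the probability of a missingness pattern may depend on the values it reveals, but not on those it hides (Rubin, 1976). The mechanism then factors out of the likelihood and need not be modeled. The remaining likelihood is generally not concave, however, and the EM algorithm (Dempster et al., 1977) need not reach its maximum.

The Ising model is a natural place to ask whether this difficulty can be overcome. With complete data, it is learnable in polynomial time whenever its *width*, the largest total interaction strength at a variable, is bounded (Klivans and Meka, 2017). The same holds when entries are erased independently of the data (Goel et al., 2019). These results apply even to models in which conditional probabilities are hard to compute. Under general MAR mechanisms, to our knowledge, no polynomial-time algorithm was known at any positive width, and no hardness result was known when complete records are plentiful.

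We settle this question at every constant width other than one, for any constant lower bound $\gamma$ on the probability of a complete record.

- **Below width one, learning takes polynomial time under every MAR mechanism** (Theorem 3.3). The algorithm replaces the likelihood problem by a convex program over low-degree density ratios.
- **Above width one, learning is cryptographically hard** (Theorem 4.3). A MAR mechanism can make a model with an edge look like the same model without that edge, observed under data-independent missingness.
- **The sample complexity stays polynomial on both sides** (Proposition 2.4).

**Related Work.** Efficient algorithms for complete data are due to Bresler (2015), Vuffray et al. (2016) and Klivans and Meka (2017). Hamilton et al. (2017) and Goel et al. (2019) allow erasures that do not depend on the values. Diakonikolas et al. (2021) learn Ising models under Dobrushin's condition in the presence of outliers. Treating incomplete records as outliers requires $\gamma$ near one and leaves an error that does not vanish.

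Under MAR, inverse probability weighting needs a model of the mechanism (Robins et al., 1994). Van den Broeck et al. (2015) learn Bayesian networks without inference when missingness depends on variables that are always observed. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) study nonparametric estimation under general MAR mechanisms, with a focus on statistical rates. Computational results for Gaussians under other forms of incomplete observation appear in Fotakis et al. (2021), Bhattacharyya et al. (2025) and Verchand et al. (2026).

Our algorithm draws on several earlier ideas. Fotakis et al. (2021) exploit the concavity of the likelihood over all distributions on a small domain. Squared polynomial densities go back to Gallant and Nychka (1987), and their semidefinite form appears in Marteau-Ferey et al. (2020). We also use the midpoint comparison for convex models (van de Geer, 1993), analytic continuation in the style of Barvinok (2016), and a local analysis of gradient EM as in Balakrishnan et al. (2017).

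Our lower bound encodes bits in the phases of Curie–Weiss blocks, as Galanis et al. (2024) do to prove that sampling is hard. Circuits were embedded in Markov random fields with hidden nodes by Bogdanov et al. (2008). Risteski and Vuong (2026) give a cryptographic threshold for learning to *sample* from complete data, a setting in which the parameters remain learnable.

**Organization of this paper.** Section 2 sets up the problem. Section 3 gives the algorithm, Section 4 gives the lower bound, and Section 5 concludes. The main results are proved in Appendix A and the lemmas in Appendix B.

**Notations.** For $x\in\{\pm1\}^d$, $x_S$ is its restriction to $S\subseteq[d]$, and $x^j$ is $x$ with coordinate $j$ flipped. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{sd}_\mu$ for standard deviation under $\mu$. Positive constants $c,C$ may change from line to line. They depend only on the bounds on the width and the fields, as do the constants implicit in $\asymp$.

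## 2 Problem Formulation

### 2.1 Ising models

An Ising model is a distribution
$$p(x)\propto\exp\big(\tfrac12x^\top Jx+h^\top x\big),\qquad x\in\{\pm1\}^d,$$
where $J$ is symmetric with zero diagonal. Its width is $\max_i\sum_j|J_{ij}|$. Let $\mathcal I(\beta,B)$ be the class of models with width at most $\beta$ and $\|h\|_\infty\le B$. This class is convex in $(J,h)$. We fix a constant $B\ge1$ throughout.

The next fact follows from path coupling for the Glauber dynamics (Levin and Peres, 2017, Theorems 13.1 and 14.6).

**Fact 2.1.** *Let $\mu$ have width at most $\beta<1$. Then $\mu$, and each of its conditional distributions given a set of coordinates, can be sampled to total variation error $\alpha$ in $O(d\log(d/\alpha)/(1-\beta))$ Glauber steps. Moreover, every function $F$ satisfies*
$$\mathrm{Var}_\mu F\le\frac1{1-\beta}\sum_j\mathbb E_\mu\mathrm{Var}(F\mid X_{-j})\le\frac1{1-\beta}\,\mathbb E_\mu\sum_j\big(F(X)-F(X^j)\big)_+^2. \tag{1}$$

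### 2.2 Missingness at random

**Definition 2.2 (MAR).** A MAR mechanism is a family of functions $g_S:\{\pm1\}^S\to[0,1]$, indexed by $S\subseteq[d]$, with $\sum_Sg_S(x_S)=1$ for every $x$. To generate a *record* $O=(S,X_S)$, draw $X\sim p$ and then choose $S$ with probability $g_S(X_S)$. We write $p^g$ for the law of $O$. If every $g_S$ is constant, the data are *missing completely at random* (MCAR).

We work under the standard positivity condition.

**Condition 2.3 (Positivity$(\gamma)$).** *For every $x$, $g_{[d]}(x)\ge\gamma$.*

The learner receives independent records from $p^g$. It knows $\gamma$ and the model class, but not $g$. Under MCAR, the complete records are samples from $p$, so the complete-data algorithms apply at every bounded width. Under MAR, the complete records can be biased.

For a distribution $a$ with full support, define
$$T_af(S,y)=\mathbb E_a[f(X)\mid X_S=y].$$
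This operator does not involve $g$. When $X\sim a$, Definition 2.2 gives $T_af(O)=\mathbb E[f(X)\mid O]$. It also gives
$$\mathbb E_{a^g}T_af=\mathbb E_af,\qquad p^g=T_a(p/a)\cdot a^g,\qquad T_af([d],x)=f(x). \tag{2}$$

If computation is unrestricted, the width plays little role.

**Proposition 2.4.** *Fix any $\beta>0$. Under Positivity$(\gamma)$, there is an estimator that uses $Cd^2\log(2d/(\gamma\varepsilon))/(\gamma\varepsilon^2)$ records and learns every $p\in\mathcal I(\beta,B)$ to total variation error $\varepsilon$ with probability at least $0.9$.*

The proof is in Appendix A.1.

## 3 Learning Below Width One

In this section, fix $\delta\in(0,1)$ and put $\Theta=\mathcal I(1-\delta,B)$. We measure the distance between two models by
$$\Delta(a,p)=\mathrm{sd}_a\big(\log(p/a)\big).$$

### 3.1 Methodology

Fitting a model to the complete records gives a reference model $a$ with $\Delta(a,p)^2=O(\log(2/\gamma))$. Gradient EM, on the other hand, is guaranteed to move toward $p$ once the distance is a small multiple of $\gamma$.

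**Lemma 3.1.** *Let $a,p\in\Theta$ and $q=\log(p/a)$. Under Positivity$(\gamma)$, if $\Delta(a,p)\le c\gamma$, then*
$$\mathbb E_{p^g}T_aq-\mathbb E_aq\ge\tfrac\gamma2\,\Delta(a,p)^2.$$

The main task is to cross the gap between these two distances. To do so, we write a candidate distribution as $f\cdot a$. Its observed log-likelihood is concave in $f$, because $T_a$ is linear. The function $f$ has $2^d$ values, but the next lemma lets us restrict it to sums of squares of polynomials whose degree does not depend on $d$.

**Lemma 3.2.** *For $a,p\in\Theta$ and every integer $D\ge1$, there is a multilinear polynomial $H$ of degree at most $2D$ such that*
$$\big\|H-\sqrt{p/a}\big\|_{L^2(a)}\le Ce^{C\Delta(a,p)^2-cD},\qquad\max_x|H(x)|\le C(2d)^D.$$

Set
$$r=c_1\gamma,\quad\zeta=c_2\gamma^2,\quad\eta=\zeta^{C_1},\quad D=\lceil C_2\log(1/\eta)\rceil,\quad R=C_3(2d)^{2D}.$$
The constants are chosen in this order, with $c_1,c_2$ small and $C_1,C_2,C_3$ large. Let $v(x)\in\{\pm1\}^N$ list the multilinear monomials of degree at most $2D$, so $N\le(2d)^{2D}$. Define the convex class
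$$\mathcal F=\{\eta+v^\top Mv:\ M\succeq0,\ \operatorname{tr}M\le R\}.$$

**Algorithm 1.** The input consists of three independent batches of records, of sizes $n_1,n_2,n_3$.

1. **Reference model.** Let $p_c$ be the law of a complete record. Using the first batch, find $a\in\Theta$ that maximizes $\mathbb E_{p_c}\log a$ to within $1$.
2. **Convex relaxation.** Using the second batch, find $\hat f\in\mathcal F$ that maximizes, to within $\eta$,
$$\Phi(f)=\frac1{n_2}\sum_i\log T_af(O_i)-\mathbb E_af.$$
3. **Rounding.** Find $\hat w$ that minimizes $\mathbb E_a|\log\hat f-w|$ to within $\zeta$ over the functions
$$w(x)=\tfrac12x^\top(J'-J_a)x+(h'-h_a)^\top x+w_0,$$
where $(J',h')\in\Theta$ and $|w_0|\le(1+2B)d$. Let $a_1\propto ae^{\hat w}$.
4. **Gradient EM.** Compute $\hat m\in[-1,1]^d$ with $\|\hat m-\mathbb E_{a_1}X\|\le1$. Let $\phi(x)$ list the statistics $(x-\hat m)_i$ and $(x-\hat m)_i(x-\hat m)_j$ for $i<j$. Write models as $p_\theta\propto e^{\theta^\top\phi}$, with $p_{\theta_1}=a_1$, and let $\mathcal K=\Theta\cap\{\|\theta-\theta_1\|\le r\}$. For $t=1,\dots,n_3$, complete the $t$-th record of the third batch to $X'$ by conditional sampling from $p_{\theta_t}$. Draw $X''\sim p_{\theta_t}$ and set
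$$\theta_{t+1}=\mathrm{Proj}_{\mathcal K}\Big(\theta_t+\frac{\phi(X')-\phi(X'')}{c_3\gamma t}\Big).$$

The output is $\hat p=p_{\theta_{n_3+1}}$. Each of Steps 1–3 is a convex problem.

### 3.2 Theoretical guarantees

**Theorem 3.3.** *Let $p\in\mathcal I(1-\delta,B)$, let $g$ be any MAR mechanism satisfying Positivity$(\gamma)$, and let $\varepsilon\in(0,1)$. Algorithm 1 can be implemented with*
$$n=(2d)^{C\log(2/\gamma)}+\frac{Cd^2}{\gamma^2\varepsilon^2}$$
*records and in time polynomial in $n$. With probability at least $0.9$, its output $\hat p\in\mathcal I(1-\delta,B)$ satisfies*
$$\mathrm{TV}(\hat p,p)\le\varepsilon\qquad\text{and}\qquad\|\hat J-J\|_F\le\varepsilon.$$

The proof is in Appendix A.2. The first term in $n$ pays for reaching the region where gradient EM converges. It does not depend on $\varepsilon$, is polynomial in $d$ for constant $\gamma$, and is quasi-polynomial for $\gamma=1/\mathrm{poly}(d)$. The second term has the same dependence on $d$ and $\varepsilon$ as the minimax sample size for Ising models with complete data (Devroye et al., 2020).

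## 4 Hardness Above Width One

An *efficient test* is a family of circuits of size polynomial in a parameter $k$, with values in $[-1,1]$. A quantity is *negligible* if it is $k^{-\omega(1)}$.

**Condition 4.1.** *There are a polynomial-time injective function $\mathsf F$ and a polynomial-time $\pm1$-valued predicate $\mathsf P$, on inputs $z$ of length polynomial in $k$, such that $\mathbb E[\mathsf P(z)\,\mathsf D(\mathsf F(z))]$ is negligible for uniform $z$ and every efficient test $\mathsf D$.*

By Goldreich and Levin (1989), this condition holds if there is an injective one-way function secure against polynomial-size circuits.

### 4.1 Construction

We build a model in which a set $Y$ of spins determines a bit $b$, although no efficient test can predict $b$ from those spins. Another spin $x_*$ is correlated with $b$. A mechanism that hides $x_*$ according to $b$ then satisfies MAR, but introduces a bias that an efficient learner cannot correct.

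**Wires and penalties.** We start with $\pm1$-valued variables called *wires*. These include $s_0,\dots,s_{2k}$, which are joined by $2k$ modules.

- For $i\le k$, module $i$ has a private copy of a circuit computing $y_i=\mathsf F(z_i)$ and $u_i=\mathsf P(z_i)$. It enforces $s_i=s_{i-1}u_i$.
- For $i>k$, module $i$ enforces $s_i=s_{i-1}$.

Module $i$ has a multilinear quadratic penalty $E_i$, equal to zero on consistent assignments and at least one on all others. For $i>k$, take $E_i=(1-s_{i-1}s_i)/2$.

For $i\le k$, write the circuit using AND gates on literals of distinct wires. A literal of a wire $\sigma$ is the $0/1$ value $(1\pm\sigma)/2$. The gate $\ell_3=\ell_1\ell_2$ contributes the standard penalty
$$\ell_1\ell_2-2(\ell_1+\ell_2)\ell_3+3\ell_3.$$
Add four private auxiliary gates computing $\ell_{\alpha\alpha'}=\mathbf 1[s_{i-1}=\alpha]\,\mathbf 1[s_i=\alpha']$, together with the penalty
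$$(\ell_{++}+\ell_{--})\tfrac{1-u_i}2+(\ell_{+-}+\ell_{-+})\tfrac{1+u_i}2.$$
This choice gives the following symmetry.

> **(S)** As a real polynomial, $E_i$ is unchanged when $s_{i-1}$ and $s_i$ are both negated and, if $i\le k$, each auxiliary wire $(\alpha,\alpha')$ is exchanged with $(-\alpha,-\alpha')$.

Consistent assignments correspond bijectively to choices of $(s_0,z_1,\dots,z_k)$.

**Spins.** Let $V$ be the number of wires, and let $L$ be the sum of the absolute values of all coefficients of all the $E_i$. Put $K=V+k$, and let $m$ be the least odd integer above $(kKL)^5$.

Replace each wire by a block of $m$ spins, and let $\bar x$ be the vector of block averages. Let $\pi$ be the Curie–Weiss model on one block, with no field and all couplings equal to $\beta_0/m$, where $\beta_0=1+\delta/2$. Let $t_*>0$ solve $t_*=\tanh(\beta_0t_*)$. Add one independent uniform spin $x_\circ$, and define
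$$p_0(x)\propto\prod_{\text{blocks }j}\pi(x_{(j)})\cdot\exp\Big(-K\sum_{i=1}^{2k}E_i(\bar x/t_*)\Big). \tag{3}$$
This is an Ising model on $d=Vm+1=\mathrm{poly}(k)$ spins. The exponential factor contributes at most $KL/(mt_*^2)=o(1)$ to the width and to each field.

Let $Y$ consist of the spin $\circ$ and the blocks of $s_0,y_1,\dots,y_k$. Reading each wire as the sign of its block average, define
$$b(x_Y)=s_0\prod_{i\le k}\mathsf P\big(\mathsf F^{-1}(y_i)\big),$$
with $b=1$ if some preimage does not exist. Let $x_*$ be the first spin in the block of $s_{2k}$, and put $e=x_*b$.

**Lemma 4.2.** *Assume Condition 4.1. For large $k$, there is $\rho\ge t_*/2$ with the following property. Let $X\sim p_0$, and let $b',e'$ be signs, independent of each other and of $X$, with means $0$ and $\rho$. Then every efficient test has negligible advantage in distinguishing $(X_Y,b,e)$ from $(X_Y,b',e')$.*

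### 4.2 Theoretical guarantees

**Theorem 4.3.** *Assume Condition 4.1 and fix $\delta,\gamma\in(0,1)$. There is a constant $\vartheta>0$ such that, for all large $k$, there are models $p_0,p_1\in\mathcal I(1+\delta,B)$ on $\mathrm{poly}(k)$ spins and mechanisms $g^0,g^1$ satisfying Positivity$(\gamma)$ with the following properties.*

1. *The models differ in just one coupling, which is $0$ in $p_0$ and $\operatorname{artanh}\vartheta$ in $p_1$.*
2. *The mechanism $g^0$ is MCAR and $g^1$ is MAR. Both use the same three nested patterns.*
3. *Every efficient test has negligible advantage in distinguishing polynomially many records from $p_0^{g^0}$ and from $p_1^{g^1}$.*

*Consequently, there is a constant $\varepsilon>0$ for which no polynomial-time algorithm, on all models in $\mathcal I(1+\delta,B)$ and all MAR mechanisms satisfying Positivity$(\gamma)$, can produce any of the following with probability $2/3$: the couplings to entrywise error $\varepsilon$, a model in the class within total variation $\varepsilon$, or a sampling circuit within total variation $\varepsilon$.*

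The proof is in Appendix A.3. The distinguishing test may depend on both models, so the lower bound persists when only one parameter is unknown. Since the patterns are nested, it also holds for monotone dropout.

The result uses the fact that MAR places no computational restriction on the mechanism. Evaluating $g^1$ from the observed entries alone requires the hidden bit $b$. Outside an event of negligible probability, this bit can be read directly from the full record.

## 5 Conclusion

Under MAR with a constant probability of complete records, Ising models are learnable in polynomial time below width one. Under a standard cryptographic assumption, they are not learnable in polynomial time above it. No such threshold exists for complete or MCAR data.

Our results leave open the case of width exactly one, and whether the exponent in Theorem 3.3 must grow as $\gamma\to0$. The hard models are dense, so the location of the threshold for bounded-degree graphs is also open.

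## A Proofs of main results

### A.1 Proof of Proposition 2.4

Round all parameters toward zero to multiples of $1/(4nd^2)$. This gives a net of at most $(Cnd^2)^{d^2}$ models. One of them, $p'$, satisfies $|\log(p'/p)|\le1/n$ everywhere, and the same bound holds for its marginals.

Let $\hat p$ maximize the observed likelihood over the net, which does not require knowing $g$. Then $\prod_i(\hat p^g/p^g)(O_i)\ge1/\mathrm e$. For any model $\mu$, positivity gives
$$1-\sum_o\sqrt{\mu^g(o)p^g(o)}\ \ge\ \frac\gamma2\sum_x\big(\sqrt{\mu(x)}-\sqrt{p(x)}\big)^2\ \ge\ \frac\gamma2\mathrm{TV}(\mu,p)^2.$$
Apply Markov's inequality to the square root of the likelihood ratio. A given $\mu$ with $\mathrm{TV}(\mu,p)>\varepsilon$ is selected with probability at most $\exp(1/2-n\gamma\varepsilon^2/2)$. A union bound completes the proof. ∎

### A.2 Proof of Theorem 3.3

We first state two lemmas, which are proved in Appendix B. Put $\Theta^+=\mathcal I(1-\delta/2,2B)$ and $\kappa=\delta/4$. A *quadratic* is a function $w=\frac12x^\top Ax+u^\top x+w_0$, with $A$ symmetric and zero on the diagonal. Define
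$$[w]_\mu^2=\|A\|_F^2+\|A\,\mathbb E_\mu X+u\|^2.$$

**Lemma A.1.** *For $\mu\in\Theta^+$ and every quadratic $w$, we have $\mathrm{sd}_\mu(w)\asymp[w]_\mu$. For every $j\ge2$, we also have $\|w-\mathbb E_\mu w\|_{L^j(\mu)}\le C_j\,\mathrm{sd}_\mu(w)$.*

**Lemma A.2.** *Let $a,p\in\Theta$, $q=\log(p/a)$, $\Delta=\Delta(a,p)$ and $\Lambda(t)=\log\mathbb E_ae^{tq}$.*

1. *On $[-\kappa,1+\kappa]$, we have $\Lambda''\asymp\Delta^2$ and $|\Lambda|\le C\Delta^2$. Moreover, $\Lambda(1/2)\le-c\Delta^2$ and $\Delta(p,a)\asymp\Delta$.*
2. *Each of $\mathrm{TV}(a,p)$, $\|J_a-J_p\|_F$ and $\|\mathbb E_aX-\mathbb E_pX\|$ is at most $C\Delta$.*
3. *Every quadratic $w$ satisfies $\mathrm{sd}_p(w)\le C(1+\Delta)\,\mathrm{sd}_a(w)$.*

We treat all samples drawn from models in $\Theta$ as exact. By Fact 2.1, this costs a total failure probability of $0.01$ and a polynomial factor in time. Each of the seven other probabilistic events below is also given failure probability at most $0.01$.

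We use the standard guarantee for projected stochastic subgradient descent: after $t$ steps, its expected suboptimality is at most a constant times the diameter times the gradient bound, divided by $\sqrt t$ (Bubeck, 2015, Theorem 6.1).

**Step 1.** The objective is concave in $(J,h)$. One complete record and one sample from the current model give an unbiased gradient of norm $O(d)$. Thus $O(d^4)$ complete records suffice, and $n_1=Cd^4/\gamma$ records provide them.

Since $p\in\Theta$ and $p_c\le p/\gamma$, Jensen's inequality gives
$$-\tfrac12\le\mathbb E_{p_c}\log\sqrt{a/p}\le\log\mathbb E_{p_c}\sqrt{a/p}\le\log(1/\gamma)+\Lambda(1/2).$$
By Lemma A.2,
$$\Delta(a,p)^2\le C\log(2/\gamma). \tag{4}$$
From now on, condition on $a$ and write $T=T_a$ and $q=\log(p/a)$.

**Step 2: computation.** Replace $T(vv^\top)(O_i)$ and $\mathbb E_avv^\top$ by Monte Carlo averages with entrywise error at most $\eta^2/(10RN)$. These averages are positive semidefinite. Hence both the true and the estimated values of $Tf(O_i)$ are at least $\eta$, and they differ by at most $\eta^2/10$.

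It follows that $\Phi$ changes by at most $\eta/5$, uniformly on $\mathcal F$. The estimated objective is concave and $O(N/\eta)$-Lipschitz in $M$, on a set of diameter at most $2R$. Projected gradient ascent therefore finds $\hat f$ in time $\mathrm{poly}(n_2,N,R,1/\eta)$.

**Step 2: accuracy.** We show that the set $\mathcal B=\{x:|\log\hat f(x)-q(x)|>\zeta\}$ satisfies
$$a(\mathcal B)\le\zeta. \tag{5}$$

By (4) and the choice of $D$, Lemma 3.2 gives $H$ with $\|H-e^{q/2}\|_{L^2(a)}\le\eta/3$. By Parseval's identity for the uniform measure, the squared coefficients of $H$ sum to at most $\max H^2\le R$. Therefore $f^\circ=\eta+H^2$ belongs to $\mathcal F$, and
$$\|f^\circ-e^q\|_{L^1(a)}\le2\eta. \tag{6}$$

For $f\in\mathcal F$, put
$$\psi_f=\frac{Tf^\circ-Tf}{Tf^\circ+Tf}\in[-1,1],$$
and write $\psi=\psi_{\hat f}$. Since $\mathcal F$ is convex, $\Phi((f^\circ+\hat f)/2)\le\Phi(\hat f)+\eta$. Using $\log u\ge1-1/u$, we obtain
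$$\frac1{n_2}\sum_i\psi(O_i)-\tfrac12\mathbb E_a(f^\circ-\hat f)\le\eta.$$

Each set $\{o:\psi_f(o)>t\}$ is a halfspace in the features $T(vv^\top)(o)$. These sets therefore have VC dimension at most $N^2+1$. Take $n_2=CN^2/\eta^2$. The VC inequality (Vershynin, 2018, Theorem 8.3.23), integrated over $t$, shows that the empirical mean of every $\psi_f$ is within $\eta$ of $\mathbb E_{p^g}\psi_f$. Combining this with (2) and (6) gives
$$\mathbb E_{a^g}\big[\psi\,Tf^\circ-\tfrac12(Tf^\circ-T\hat f)\big]\le4\eta.$$
The integrand equals $\frac12\psi^2(Tf^\circ+T\hat f)$. Hence $\mathbb E_{a^g}[\psi^2Tf^\circ]\le8\eta$, and (6) gives $\mathbb E_{p^g}\psi^2\le10\eta$.

On complete records, $\psi=\tanh(\frac12\log(f^\circ/\hat f))$. Positivity and (6) thus give
$$\mathbb E_p\tanh^2\big(\tfrac12\log(f^\circ/\hat f)\big)\le10\eta/\gamma,\qquad\mathbb E_p|f^\circ e^{-q}-1|\le2\eta.$$
By Markov's inequality, $p(\mathcal B)\le C\eta/(\gamma\zeta^2)$. Finally, Hölder's inequality, Lemma A.2 and (4) give
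$$a(\mathcal B)=\mathbb E_p[e^{-q}\mathbf 1_{\mathcal B}]\le e^{\Lambda(-\kappa)/(1+\kappa)}p(\mathcal B)^{\kappa/(1+\kappa)}\le(2/\gamma)^Cp(\mathcal B)^{\kappa/(1+\kappa)}.$$
This proves (5) when $C_1$ is large enough.

**Step 3.** Stochastic subgradient descent solves this problem with $\mathrm{poly}(d/\zeta)$ samples from $a$. The function $q$ is feasible. Put $w=\hat w-q$. At every point,
$$|\log\hat f-\hat w|-|\log\hat f-q|\ge|w|-2\zeta-2|w|\mathbf 1_{\mathcal B}.$$
Taking expectations and using (5),
$$\|w\|_{L^1(a)}\le3\zeta+2\sqrt\zeta\,\|w\|_{L^2(a)}.$$
Lemma A.1 gives $\|w\|_{L^4(a)}\le C\|w\|_{L^2(a)}$, so Hölder's inequality gives $\|w\|_{L^1(a)}\ge c\|w\|_{L^2(a)}$. For small $c_2$, it follows that $\|w\|_{L^2(a)}\le C\zeta$.

Since $\log(a_1/p)$ differs from $w$ by a constant, Lemma A.2(3) and (4) yield
$$\Delta(p,a_1)=\mathrm{sd}_p(w)\le C\zeta\sqrt{\log(2/\gamma)}\le Cc_2\gamma. \tag{7}$$

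**Step 4.** An average of $O(d)$ samples from $a_1$ gives $\hat m$. By (7) and Lemma A.2(2), $\|\hat m-\mathbb E_pX\|\le2$. Thus $[\theta^\top\phi]_p\asymp\|\theta\|$ for every vector $\theta$.

Write $p=p_{\theta^*}$. Lemmas A.1 and A.2 give $\Delta(p_\theta,p)\asymp\|\theta-\theta^*\|$ on $\Theta$. In particular, (7) implies $\theta^*\in\mathcal K$ when $c_2$ is small relative to $c_1$.

For small $c_1$, Lemma 3.1 applies to every $\theta_t\in\mathcal K$. For a suitable constant $c_3$, it gives
$$\mathbb E\big[\langle\phi(X')-\phi(X''),\theta^*-\theta_t\rangle\mid\theta_t\big]\ge c_3\gamma\|\theta_t-\theta^*\|^2.$$
Also, $\|\phi(X')-\phi(X'')\|^2\le Cd^2$. Projection onto $\mathcal K$ does not increase the distance to $\theta^*$, so $\epsilon_t=\mathbb E\|\theta_t-\theta^*\|^2$ satisfies
$$\epsilon_{t+1}\le(1-2/t)\,\epsilon_t+Cd^2/(\gamma t)^2.$$
By induction, $\epsilon_t\le2Cd^2/(\gamma^2t)$ for $t\ge2$. Take $n_3$ to be a large constant times $d^2/(\gamma\varepsilon)^2$. Markov's inequality and Lemma A.2(2) give the stated accuracy.

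Finally, $D=O(\log(2/\gamma))$. Hence $n_1,n_2,N,R$ and $1/\eta$ are all at most $(2d)^{C\log(2/\gamma)}$. ∎

### A.3 Proof of Theorem 4.3

**The models.** Take $p_0$ from (3), and put
$$\lambda=\frac{1-\gamma}4,\qquad\vartheta=\min\Big\{\frac{\lambda t_*}2,\frac\delta4\Big\},\qquad\xi=x_*x_\circ,\qquad\tau=b\,x_\circ.$$
Since $x_\circ$ is independent and uniform, $p_1=(1+\vartheta\xi)p_0$ is a probability distribution. It is obtained from $p_0$ by adding the coupling $J_{*\circ}=\operatorname{artanh}\vartheta\le\delta/3$. Both models lie in $\mathcal I(1+\delta,B)$ for large $k$.

**The mechanisms.** Let $Y'=Y\cup\{*\}$ and $\alpha=\vartheta(1-\lambda)/\rho\le\lambda$. Define
$$g^1_Y=\lambda+\alpha\tau,\qquad g^1_{[d]}=\frac{1-3\lambda}{1+\vartheta\xi},\qquad g^1_{Y'}=1-g^1_Y-g^1_{[d]}.$$
We have $g^1_Y\in[0,2\lambda]$ and $g^1_{[d]}\in[1-4\lambda,1-2\lambda]$. Moreover, $g^1_Y$ depends only on $x_Y$, and $g^1_{Y'}$ only on $x_{Y'}$. Hence $g^1$ is a MAR mechanism satisfying Positivity$(\gamma)$.

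Let $g^0$ have the constant probabilities
$$g^0_Y=\lambda+\vartheta^2(1-\lambda),\qquad g^0_{[d]}=1-3\lambda,\qquad g^0_{Y'}=2\lambda-\vartheta^2(1-\lambda).$$

**One record.** For an efficient test $\mathsf D$, the difference between its expectations under $p_1^{g^1}$ and $p_0^{g^0}$ is
$$\sum_{S\in\{Y,Y',[d]\}}\mathbb E_{p_0}\Big[\big((1+\vartheta\xi)g^1_S-g^0_S\big)\,\mathsf D(S,X_S)\Big].$$
The term with $S=[d]$ is exactly zero.

Since $x_*=be$, the other two integrands are bounded functions of $(X_Y,b,e)$. Polynomial-size circuits compute them up to exponentially small error. By Lemma 4.2, we may replace $(b,e)$ by $(b',e')$ at negligible cost.

After this replacement, $x_*=b'e'$ is uniform and independent of $(X_Y,e')$, and $\tau=e'\xi$. Therefore $\mathbb E[\tau\mid X_Y,x_*]=\rho\xi$ and $\mathbb E[\xi\mid X_Y]=0$. Using $\alpha\rho=\vartheta(1-\lambda)$, we find
$$\mathbb E[(1+\vartheta\xi)g^1_{Y'}\mid X_Y,x_*]=(1-\lambda)(1+\vartheta\xi)(1-\vartheta\xi)-(1-3\lambda)=g^0_{Y'},$$
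$$\mathbb E[(1+\vartheta\xi)g^1_Y\mid X_Y]=\lambda+\vartheta\alpha\rho=g^0_Y.$$
Thus both remaining terms vanish.

**Many records.** Change the records from one law to the other, one at a time. By averaging, the other records can be fixed inside the circuit. A test with advantage $\epsilon$ on $n$ records then yields a test with advantage $\epsilon/n$ on one record. This proves part 3.

**Consequences.** An accurate estimate of $J_{*\circ}$ distinguishes the two cases. So does an accurate sampler, because $\mathbb E_{p_0}\xi=0$ and $\mathbb E_{p_1}\xi=\vartheta$.

It remains to consider two models $p,p'\in\mathcal I(1+\delta,B)$ at total variation distance at most $\varepsilon$. Their conditional probabilities at a spin $i$ differ by at most $2\varepsilon$ on average under $p$. The local fields are bounded, so
$$\mathbb E_p\big|((J-J')X+h-h')_i\big|\le C\varepsilon.$$
Flipping $X_j$ changes $p(X)$ by a bounded factor, and changes the expression inside the absolute value by $\pm2(J_{ij}-J'_{ij})$. Hence $|J_{ij}-J'_{ij}|\le C\varepsilon$. An accurate model therefore also distinguishes the two cases. ∎

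## B Proofs of lemmas

### B.1 Proof of Lemma A.1

Related estimates appear in Diakonikolas et al. (2021). We give a direct proof from (1). All norms of functions are taken under $\mu$.

**Upper bounds.** Let $\Gamma F(x)=\sum_l(F(x)-F(x^l))^2$, and let $j\ge4$ be a power of two. Apply (1) to $|F|^{j/2}$, followed by Hölder's inequality:
$$\|F\|_j^j-\|F\|_{j/2}^j\le Cj^2\,\mathbb E\big[|F|^{j-2}\Gamma F\big]\le Cj^2\|F\|_j^{j-2}\|\Gamma F\|_{j/2}.$$
Dividing by $\|F\|_j^{j-2}$ and iterating gives
$$\|F\|_j^2\le\|F\|_2^2+Cj^2\|\Gamma F\|_{j/2}. \tag{8}$$

By (1), $\mathrm{Cov}_\mu(X)\preceq CI$. Thus $Q(x)=\|Ax+u\|$ satisfies $\mathbb EQ^2\le C[w]_\mu^2$. Since $\Gamma Q\le4\|A\|_F^2$, (8) gives $\|Q\|_j\le C_j[w]_\mu$. Finally, $\Gamma w=4Q^2$, so (1) and (8) give $\|w-\mathbb Ew\|_j\le C_j[w]_\mu$.

**Lower bound.** Let $\varrho(x)=x-\tanh(Jx+h)$, with $\tanh$ applied coordinatewise, and put $s(x)=\varrho(x)^\top(Ax+u)$. We have $\mathbb E[\varrho_i\mid X_{-i}]=0$, and $(Ax+u)_i$ does not depend on $x_i$. Hence
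$$\mathrm{Cov}(w,s)=\sum_i\mathbb E\big[\mathrm{Var}(X_i\mid X_{-i})(AX+u)_i^2\big]\ge c\,\mathbb EQ^2.$$

Next, $|\varrho_i(x)-\varrho_i(x^l)|\le2(\mathbf 1[i=l]+|J_{il}|)$, and this matrix of bounds has operator norm at most $4$. So every vector $y$ satisfies
$$\sum_l\big(y^\top(\varrho(x)-\varrho(x^l))\big)^2\le16\|y\|^2. \tag{9}$$
Applying (1) and (9) to each row $A_l$ gives $\mathbb E\|A\varrho\|^2\le C\|A\|_F^2$. Furthermore,
$$s(x)-s(x^l)=(\varrho(x)-\varrho(x^l))^\top(Ax+u)+2x_lA_l^\top\varrho(x^l),$$
where $|A_l^\top\varrho(x^l)|\le|A_l^\top\varrho(x)|+4\|A_l\|$. By (1) and (9), $\mathrm{Var}(s)\le C(\mathbb EQ^2+\|A\|_F^2)$. The Cauchy–Schwarz inequality now gives
$$\mathrm{Var}(w)\ge\frac{c\,(\mathbb EQ^2)^2}{\mathbb EQ^2+\|A\|_F^2}.$$
Taking $A=0$ shows that $\mathrm{Cov}_\mu(X)\succeq cI$. For general $A$, this implies $\mathbb EQ^2\asymp[w]_\mu^2$, and so $\mathrm{Var}(w)\ge c[w]_\mu^2$. ∎

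### B.2 Proof of Lemma A.2

For $t\in[-\kappa,1+\kappa]$, the model $p_t\propto ae^{tq}$ has width at most $(1+2\kappa)(1-\delta)$ and lies in $\Theta^+$. Let $m_t$ be its mean. By Lemma A.1,
$$\|m_t'\|=\|\mathrm{Cov}_{p_t}(X,q)\|\le C[q]_{p_t}. \tag{10}$$
The quadratic part of $q$ is $J_p-J_a$, which has operator norm at most $2$. Hence
$$\Big|\frac{d}{dt}[q]_{p_t}^2\Big|\le4[q]_{p_t}\|m_t'\|\le C[q]_{p_t}^2.$$
Grönwall's inequality and Lemma A.1 give $\Lambda''(t)=\mathrm{Var}_{p_t}(q)\asymp\Delta^2$. Part 1 follows because $\Lambda(0)=\Lambda(1)=0$.

For part 2, use Pinsker's inequality with $\mathrm{KL}(p\|a)=\Lambda'(1)\le C\Delta^2$, the bound $\|J_p-J_a\|_F\le[q]_a$, and the integral of (10). Part 3 follows from $[w]_p\le[w]_a+\|A\|_F\|m_1-m_0\|$. ∎

### B.3 Proof of Lemma 3.1

Put $\Delta=\Delta(a,p)\le1$ and $w=q-\mathbb E_aq$. Define
$$U(x)=\sum_Sg_S(x_S)\,T_aw(S,x_S),\qquad F(t)=\mathbb E_{p_t}U,$$
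with $p_t$ as in Appendix B.2. The quantity to be bounded is $F(1)$.

We have $F(0)=0$. Since $T_aw(O)=\mathbb E[w(X)\mid O]$ under $a$, positivity gives
$$F'(0)=\mathbb E_a[Uw]=\mathbb E_{a^g}(T_aw)^2\ge\gamma\Delta^2.$$
For $t\in[0,1]$, Lemmas A.1 and A.2 give
$$|F''(t)|=\big|\mathrm{Cov}_{p_t}\big(U,(q-\mathbb E_{p_t}q)^2\big)\big|\le C\Delta^2\|U\|_{L^2(p_t)}.$$

Under $a$, the function $U$ is obtained from $w$ by two conditional expectations. Thus $\|U\|_{L^j(a)}\le\|w\|_{L^j(a)}\le C_j\Delta$. With $j=2(1+\kappa)/\kappa$, Hölder's inequality gives
$$\|U\|_{L^2(p_t)}^2\le\|U\|_{L^j(a)}^2\exp\Big(\frac{\Lambda((1+\kappa)t)}{1+\kappa}-\Lambda(t)\Big)\le C\Delta^2.$$
Therefore $F(1)\ge\gamma\Delta^2-C\Delta^3$, which proves the lemma. ∎

### B.4 Proof of Lemma 3.2

Let $q=\log(p/a)$ and $\Delta=\Delta(a,p)$. Let $\chi$ be the conformal map from the unit disk onto the strip $-\kappa/2<\operatorname{Re}z<(1+\kappa)/2$, normalized by $\chi(0)=0$ and $\chi'(0)>0$. By symmetry, $\chi$ is real on the real axis. Hence $z_0=\chi^{-1}(1/2)$ lies in $(0,1)$, and it depends only on $\delta$.

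Because $\chi(0)=0$, we can expand
$$e^{\chi(z)q}=\sum_{j\ge0}z^jP_j(q),$$
where $P_j$ is a real polynomial of degree at most $j$. By Lemma A.2, throughout the disk,
$$\|e^{\chi(z)q}\|_{L^2(a)}^2=e^{\Lambda(2\operatorname{Re}\chi(z))}\le e^{C\Delta^2}.$$
Cauchy's estimate gives $\|P_j(q)\|_{L^2(a)}\le e^{C\Delta^2}$. The polynomial $H=\sum_{j\le D}z_0^jP_j(q)$ therefore has degree at most $2D$ in $x$ and satisfies
$$\|H-e^{q/2}\|_{L^2(a)}\le e^{C\Delta^2}z_0^D/(1-z_0).$$

For the uniform bound, note that $|q|\le Cd$ everywhere, and $|\chi(z)|\le C/d$ on the circle $|z|=1/(2d)$. Cauchy's estimate on this circle gives $|P_j(q)|\le C(2d)^j$. Summing over $j\le D$ completes the proof. ∎

### B.5 Proof of Lemma 4.2

**Regular configurations.** Call a block *typical* if the absolute value of its average is within $m^{-1/4}$ of $t_*$. With $\mathrm{Ent}$ denoting binary entropy, the function $\beta_0t^2/2+\mathrm{Ent}((1+t)/2)$ has exactly two maximizers, $\pm t_*$, and both are nondegenerate. The usual entropy bounds on binomial coefficients therefore give
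$$\pi(\text{atypical})\le C(m+1)^2\exp(-c\sqrt m).$$

Call $x$ *regular* if all its blocks are typical and their signs $\sigma$ form a consistent assignment. Whenever all blocks are typical and $k$ is large,
$$K\sum_i|E_i(\bar x/t_*)-E_i(\sigma)|\le CKLm^{-1/4}\le\frac1{4k}. \tag{11}$$

Consider the exponential factor in (3) as a weight on the product of the block measures.

- Regular configurations have total mass at least $2^{-V-1}$ and weight at least $1/2$.
- Inconsistent configurations with all blocks typical have weight at most $2\exp(-K)$.
- The remaining configurations have total mass at most $CV(m+1)^2\exp(-c\sqrt m)$ and weight at most $\exp(KL/t_*^2)$.

By the choices of $K$ and $m$, we get $p_0(\text{not regular})\le2^{-k}$ for large $k$. It suffices to prove the lemma for $\bar p$, the law of $p_0$ conditioned on regularity.

Define a distribution $\nu$ as follows. Draw $s_0,z_1,\dots,z_k,x_\circ$ uniformly and compute the consistent assignment $\sigma$. Set block $j$ to $\sigma_j\omega_j$, where the $\omega_j$ are independent draws from $\pi$ conditioned on being typical with positive average. On the support of $\nu$, put $W_i=\exp(-KE_i(\bar x/t_*))-1$. By (11),
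$$\bar p=\frac\nu Z\prod_{i=1}^{2k}(1+W_i),\qquad|W_i|\le\frac1{2k},\qquad Z\ge\frac12. \tag{12}$$
Since $\mathsf F$ is injective, $b=s_k=s_{2k}$ on this support. Thus $e$ is the first coordinate of $\omega_{s_{2k}}$. Let $\rho=\mathbb E_{\bar p}e$. Exchangeability within the block gives $\rho\ge t_*-m^{-1/4}\ge t_*/2$.

**The sign $e$ is nearly independent of $(X_Y,b)$.** Condition on all the variables above except $\omega_{s_{k+1}},\dots,\omega_{s_{2k}}$. This fixes $(X_Y,b)$. For $i>k$, the weight $W_i$ depends only on $(\omega_{s_{i-1}},\omega_{s_i})$. Hence, under $\bar p$, the remaining variables form a Markov chain started at $\omega_{s_k}$.

The transition probabilities at step $i$ are proportional to $1+W_i(\omega,\omega')$ times a function of $\omega'$ alone. By (12), any two rows of this kernel have pointwise ratio at least $1/2$. Each step therefore contracts total variation distance by a factor of at least two.

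After $k$ steps, the conditional law of $e$ is within $2^{-k}$ of its unconditional law. We may thus replace $e$ by $e'$.

**The bit $b$ is hidden.** It remains to show that $\mathbb E_{\bar p}[b\,\mathsf D(X_Y)]$ is negligible for every efficient test $\mathsf D$. By (12), this expectation equals
$$\frac1Z\sum_{I\subseteq[2k]}\mathbb E_\nu\Big[b\,\mathsf D(X_Y)\prod_{j\in I}W_j\Big]. \tag{13}$$
The terms with $I\supseteq[k]$ have total absolute value at most $6(2k)^{-k}$.

For any other $I$, choose $i\in[k]\setminus I$ and define $\tilde X$ as follows. If $u_i=1$, let $\tilde X=X$. If $u_i=-1$, negate the blocks of $s_i,\dots,s_{2k}$ and exchange the auxiliary blocks in modules $i+1,\dots,k$ as in (S). Then
$$\tilde X_Y=X_Y,\qquad W_j(\tilde X)=W_j(X)\ \text{ for }j\ne i,\qquad b=u_i\tilde b,$$
where $\tilde b$ is the sign of block $s_k$ in $\tilde X$.

Let $\mathcal R$ consist of the spins of $\tilde X$ outside the private wires of module $i$, together with the variables $\omega$ of the wires $y_i$. In $\tilde X$, the chain of signs is computed as though $u_i=1$, and the exchanges only permute independent, identically distributed variables. Hence $\mathcal R$ is independent of $z_i$ under $\nu$.

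Fix $\mathcal R$. The factor $\tilde b\prod_{j\in I}W_j(\tilde X)$ is then a constant of absolute value at most $(2k)^{-|I|}$. Also, $\mathsf D(X_Y)$ is computed by a polynomial-size circuit from $y_i=\mathsf F(z_i)$. By Condition 4.1, its correlation with $u_i=\mathsf P(z_i)$ is at most a negligible quantity $\epsilon(k)$ in absolute value. This bound is uniform in $i$ and $\mathcal R$, since the best choice for each $k$ is itself an efficient test.

The remaining terms in (13) therefore have total absolute value at most
$$2\epsilon(k)\sum_I(2k)^{-|I|}\le6\epsilon(k).$$
So $b$ can be replaced by $b'$ at negligible cost, which completes the proof. ∎
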